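# The price of a sign step: optimal variance reduction via Rademacher type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many component gradients are needed to find an $\varepsilon$-stationary point of an average of $n$ functions, each $L$-smooth in a given norm. For every norm, we give a method that uses $O(n+\tau(n)L\Delta/\varepsilon^2)$ of them, where $\Delta$ is the initial gap and $\tau(n)$ is the largest Rademacher average of $n$ dual unit vectors. We prove matching lower bounds against all randomized algorithms for every $\ell_q$ norm and for the spectral norm. In the geometry of sign descent the complexity is $\Theta\big(n+\sqrt{n\min(n,d)}\,L\Delta/\varepsilon^2\big)$, as soon as the dimension $d$ is at least polylogarithmic. In every infinite-dimensional Banach space, the optimal exponent of $n$ is determined by the Rademacher type of the dual.

## 1 Introduction

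The aim of this work is to determine how much variance reduction can gain outside Euclidean geometry. Given a normed space $X$, we consider
$$\min_{x\in X}\Big\{f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x)\Big\}$$
with smooth, possibly non-convex, components, and we look for a point with $\|\nabla f(x)\|_*\le\varepsilon$.

The baseline is normalized steepest descent,
$$x_{t+1}=x_t-\gamma\,\mathsf s(\nabla f(x_t)),\qquad \mathsf s(v)\in\arg\max_{\|h\|\le1}\langle v,h\rangle .$$
For the $\ell_\infty$ norm this is sign descent [3, 4], and for the spectral norm it is the step underlying Muon [14]. It needs $O(K)$ steps, where $K\triangleq L\Delta/\varepsilon^2$, and each step costs $n$ component gradients. In Euclidean space, variance reduction lowers the price of a step to $\sqrt n$ [7, 15].

Chzhen and Schechtman [6] brought variance reduction to sign methods. They assume that each component is smooth in some $\ell_q$ norm, and they discuss which $q$ is the most favourable. Their guarantees for SignSVRG deteriorate with the period between full gradients, so the resulting total cost is still at least of order $n/\varepsilon^2$. Jiang et al. [12] later obtained $O(n+d\sqrt n/\varepsilon^2)$ for the $\ell_1$ norm of the gradient under Euclidean smoothness (see [13] for the distributed case). These works leave open the best possible cost under the assumption of [6].

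**Contributions.** We answer this question for all $q\in[1,\infty]$, through a quantity defined for any norm:
$$\tau(n)\triangleq\sup\Big\{\mathbb E\Big\|\sum_{i=1}^n\mathsf r_i\xi_i\Big\|_*\ :\ \|\xi_i\|_*\le1\Big\},$$
where the $\mathsf r_i$ are independent uniform signs.

- In every norm, a step can be bought for $O(\tau(n))$ component gradients, with no logarithmic loss (Theorem 1).
- No randomized algorithm does better in $\ell_q^d$ or in the spectral norm (Theorem 2). For $q\ge2$ the price is $\sqrt n\,\min(n,d)^{1/2-1/q}$. In the worst case, variance reduction therefore helps sign descent only when $n\gg d$, and helps spectral descent on $r\times r$ matrices as soon as $n\gg r$.
- The same quantity governs much larger classes of norms (Theorem 3).

**Notations.** We write $y^j$ for the $j$-th coordinate of $y$ and $\operatorname{avg}$ for an average over coordinates, and we set $|y|\triangleq(\operatorname{avg}_j(y^j)^2)^{1/2}$. The exponents $p,q$ are Hölder conjugates. The letters $c,C$ denote positive universal constants, which may change between occurrences. Spaces are finite-dimensional unless stated otherwise.

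## 2 The core trick: one reference point per scale

We work throughout under the following assumption. For $X=\ell_q^d$, its smoothness condition is that of [6].

**Assumption 1.** We have $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$ for all $i,x,x'$.

**Lemma 1.** (i) The function $\tau$ is non-decreasing, $\tau(1)=1$, and $\sqrt{m/2}\,\tau(b)\le\tau(mb)\le m\tau(b)$ for all integers $m,b\ge1$.

(ii) If $\zeta_1,\dots,\zeta_b$ are i.i.d. with $\|\zeta_i\|_*\le M$, then $\mathbb E\|b^{-1}\sum_i\zeta_i-\mathbb E\zeta_1\|_*\le2M\tau(b)/b$.

*Proof.* In (i), only the lower bound needs an argument. Repeat each of $b$ vectors $m$ times. Their coefficients become independent symmetric variables $S_i$, distributed as $\mathsf r_i|S_i|$, and Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{m/2}$. Now apply Jensen's inequality to the $|S_i|$. Part (ii) is the symmetrization inequality. ∎

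Let $b_0$ be the largest power of $16$ not exceeding $n$, and let $b_j=16^{-j}b_0$. Let the period $\mathsf P_j$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $2^{-j}b_j/\tau(b_j)$. By Lemma 1, the periods are non-increasing, so each divides the previous one. Let $J$ be the first index with $\mathsf P_J=1$. It is reached at the latest when $b_j=1$.

> **Algorithm 1.** Set $x_0=0$ and $\delta_0=\dots=\delta_{J-1}=0$. For $t=0,\dots,T-1$:
> 1. Set the reference points $\tilde x_j=x_{\mathsf P_j\lfloor t/\mathsf P_j\rfloor}$ for $0\le j\le J$.
> 2. If $\mathsf P_0$ divides $t$, set $g\leftarrow\nabla f(x_t)$.
> 3. If $t>0$, then for each $j<J$ such that $\mathsf P_{j+1}$ divides $t$, draw $b_j$ fresh independent uniform indices $i$. Set $\delta_j$ to the average of $\nabla f_i(\tilde x_{j+1})-\nabla f_i(\tilde x_j)$ over them.
> 4. Set $v_t=g+\sum_{j<J}\delta_j$ and $x_{t+1}=x_t-\gamma\,\mathsf s(v_t)$.

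For $X=\ell_\infty^d$, the update is simply $x_{t+1}=x_t-\gamma\operatorname{sign}(v_t)$. Nested reference points are due to Zhou, Xu and Gu [22], and normalized steps were used in SPIDER [7]. What is new here is the schedule and its analysis in a general norm.

**Theorem 1.** Under Assumption 1, Algorithm 1 evaluates at most $n+62\,\tau(n)T$ component gradients, and for every $\gamma>0$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_*\le\frac{\Delta}{\gamma T}+17L\gamma .$$

*Proof.* Since $\tilde x_J=x_t$, we have
$$v_t-\nabla f(x_t)=\sum_{j<J}\big(\delta_j-\nabla f(\tilde x_{j+1})+\nabla f(\tilde x_j)\big).$$
The sample in $\delta_j$ was drawn after both of its reference points were fixed, and $\|\tilde x_{j+1}-\tilde x_j\|\le\gamma\mathsf P_j$. For $j<J$ we also have $\mathsf P_j\le2^{1-j}b_j/\tau(b_j)$. Lemma 1(ii) then gives
$$\mathbb E\|v_t-\nabla f(x_t)\|_*\le\sum_{j<J}2L\gamma\mathsf P_j\frac{\tau(b_j)}{b_j}\le8L\gamma .$$
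By smoothness,
$$f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|_*+2\gamma\|v_t-\nabla f(x_t)\|_*+L\gamma^2/2 .$$
Summing over $t$ proves the rate.

After the first one, the full gradients cost at most $n/\mathsf P_0\le16\tau(n)$ per step. Lemma 1(i) gives $\tau(b_j)\le\sqrt2\,4^{-j}\tau(n)$. Hence the cost of $\delta_j$ per step is at most
$$\frac{2b_j}{\mathsf P_{j+1}}\le32\cdot2^{j+1}\tau(b_{j+1})\le32\sqrt2\cdot2^{-j-1}\tau(n).$$
These costs add up to at most $62\tau(n)$. ∎

Taking $\gamma=\sqrt{\Delta/(17LT)}$ and $T=\lceil CK\rceil$, a random iterate is $\varepsilon$-stationary with probability at least $2/3$.

**Remark 1 (On unknown smoothness).** The schedule depends only on $n$ and the norm. The choice $\gamma=T^{-1/2}$ gives the rate $(\Delta+17L)/\sqrt T$ without knowledge of $L$, whereas SignSVRG needs $L$ to calibrate its noise.

## 3 Oracle complexity and the choice of norm

A *call* selects a pair $(i,x)$ and returns $f_i(x)$ and $\nabla f_i(x)$. Let $\mathsf N_X(n,K)$ be the least number of calls with which a randomized algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$, on every instance satisfying Assumption 1. By rescaling, it depends on $L,\Delta,\varepsilon$ only through $K$. For $K\ge2$, Theorem 1 gives
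$$\mathsf N_X(n,K)\le C\,(n+\tau(n)K).\tag{1}$$

We say that $Y$ is a *$\Gamma$-quotient* of $X$ if there is a linear map $Q:X\to Y$ of norm at most one under which every unit vector has a preimage of norm at most $\Gamma$. By duality, this holds whenever $Y^*$ is finite-dimensional and embeds in $X^*$ with distortion less than $\Gamma$. The following elementary lemma is proved in Appendix A.

**Lemma 2.** (i) If $K\ge2$, then $\mathsf N_X(n,K)>n/4$.

(ii) If $n'\le n$, then $\mathsf N_X(n,K)\ge\mathsf N_X(n',Kn'/n)$.

(iii) If $Y$ is a $\Gamma$-quotient of $X$, then $\mathsf N_X(n,K)\ge\mathsf N_Y(n,K/\Gamma^2)$.

## 4 Main results: matching lower bounds

**Theorem 2.** Let $n\ge1$ and $K\ge2$. In each case below, $\mathsf N_X(n,K)=\Theta(n+\bar\tau K)$.

| Norm | $\bar\tau$ | Condition for the lower bound |
|---|---|---|
| $\ell_\infty^d$ | $\sqrt{n\min(n,d)}$ | $d\ge C\log^2(nK)$ |
| $\ell_q^d$, $2\le q<\infty$ | $\sqrt n\,\min(n,d)^{1/2-1/q}$ | $d\ge C\log^2(nK)$ |
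| $\ell_q^d$, $1<q<2$ | $\sqrt n$ | $d\ge(C\log(nK))^p$ |
| $\ell_1^d$ | $\sqrt{n\min(n,\log(2d))}$ | $d\ge(nK)^C$ |
| spectral, $r\times r'$ with $r\le r'$ | $\sqrt{n\min(n,r)}$ | $r\ge C\log^2(nK)$ |

The constants are universal, except for a factor $\sqrt p$ in the upper bound of the third row.

Chzhen and Schechtman argue that $q=1$ is preferable to $q=\infty$. Theorem 2 supports this in an algorithm-independent sense. At $q=1$ the Euclidean saving of $\sqrt n$ survives up to $\sqrt{\log d}$, while at $q=\infty$ it disappears once $d\ge n$.

The next result goes beyond the classical norms. A norm on $\mathbb R^d$ is *absolute* if it is invariant under sign changes of the coordinates. A space has *type* $p'$ if $\mathbb E\|\sum\mathsf r_i\xi_i\|\le M(\sum\|\xi_i\|^{p'})^{1/p'}$ for some $M$ and all finite families $(\xi_i)$.

**Theorem 3.** Let $K\ge2$.

(a) Let $X$ be any infinite-dimensional Banach space, and let $p\in[1,2]$ be the supremum of the types of $X^*$. For every $\eta>0$ there is a constant $C_{X,\eta}$ such that
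$$c\,(n+n^{1/p}K)\le\mathsf N_X(n,K)\le C_{X,\eta}\,(n+n^{1/p+\eta}K).$$

(b) Let $X$ have dimension $d$, and suppose that its norm is absolute or that $n\ge d^2$. Let $X^+=X\oplus_2\ell_2^M$ with $M\ge C\log^2(nK)$. Then, with $\tau$ computed in $X$,
$$c\Big(n+\frac{\tau(n)K}{\log^3(ndK)}\Big)\le\mathsf N_{X^+}(n,K)\le C\,(n+\tau(n)K).$$

Both theorems are derived in Appendix A from a single construction.

**Proposition 1.** Let $n=km$ with $m$ a power of $4$, let $H\ge1$, and let $D,s\ge C\log(2^Hn)$. Split $\{1,\dots,D\}$ into groups $G_1,\dots,G_k$ of equal size. Let $B,\Gamma\ge1$ and $A\ge B\sqrt m$. Suppose that there are linear maps $P:X\to\mathbb R^D$ and $Q_1,\dots,Q_{2H+1}:X\to\mathbb R^s$, called *blocks*, with the following properties.

1. Whenever $\|h\|\le1$, we have $\sum_l|Q_lh|^2\le1$, $|Ph|^2\le A$, and $|(Ph)_{G_g}|\le B$ for all $g$.
2. For any block and any sign vector in its target space, some $h$ with $\|h\|\le\Gamma$ is sent to this vector by that block and to zero by all the others.

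If $K\ge C\Gamma^2A\,2^H$, then there is a distribution over instances satisfying Assumption 1 on which every algorithm making at most $c\,2^Hn-1$ calls fails with probability at least $3/4$. These instances also satisfy $\|\nabla f_i-\nabla f\|_*\le C\Gamma A\varepsilon$ everywhere.

### 4.1 The hard family and proof of Proposition 1

The block $P$ hosts $2^H$ successive tasks. Each task is to learn a sign vector whose description is shared among the $n$ components. The blocks $Q_l$ form a binary counter that selects the current task. A digit of height $j$ carries a drop in value of order $2^j$ over a distance of order $2^{j/2}$, which keeps the curvature bounded.

**Scalar functions.** Fix four $C^\infty$ functions.

- The function $\psi$ is odd. Its derivative equals $1$ on $[0,1]$, is non-increasing on $[0,\infty)$, and vanishes on $[2,\infty)$. Thus $|\psi(t)|\le\min(|t|,2)$.
- The function $R$ has $R(0)=0$ and $R'(t)=t(1-\psi'(t))$. Thus $R\ge0$, $R''$ is bounded, and both $R(t)$ and $|R'(t)|$ are at least $|t|-2$.
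- The function $\beta$ is non-decreasing, equal to $0$ up to $3/8$ and to $1$ from $1/2$ on.
- The function $\Phi$ is non-decreasing, equal to $0$ up to $1/4$, and $\Phi'\ge1$ on $[3/8,1/2]$.

Set $c_0=4+4\|\beta'\|_\infty$, $\Lambda_1=2c_0+4$ and $\Lambda_{j+1}=2\Lambda_j+(4+\Phi(2))2^{j/2}$. Then $\Lambda_j\le C2^j$.

**Secrets.** Take the complete binary tree of height $H$, with root $o$ and leaves at height $0$. Denote the left and right children of $v$ by $v0$ and $v1$, and put $\rho_v=2^{j/2}$ when $v$ has height $j$.

Assign one block $Q_l$ to the root. At each lower height, assign one block to all the left children and another to all the right children. Write $y=Px$, and let $y_v$ be the image of $x$ under the block of $v$.

Draw the following objects independently.

- For each node $v$, a uniform vector $w_v\in\{\pm1\}^s$.
- For each leaf $v$ and each $j\le D$, a vector $(e_{v,l}^j)_{l\le m}$, uniform among the sign vectors with sum $\pm\sqrt m$.

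Put $u_v^j=m^{-1/2}\sum_le_{v,l}^j\in\{\pm1\}$. The *statistics* of the secrets $w_v$ and $e_v$ are, respectively,
$$z_v=\operatorname{avg}_j w_v^j\,\psi(y_v^j/\rho_v),\qquad a_v=\operatorname{avg}_ju_v^j\,\psi(y^j).$$
Both lie in $[-2,2]$.

**Components.** Index the components by $i=(g,l)$, with $g\le k$ and $l\le m$. For a leaf $v$, let
$$F_{v,i}=-\sqrt m\operatorname*{avg}_{j\in G_g}e_{v,l}^j\,B\psi(y^j/B)-\beta(a_v)(z_v+2).\tag{2}$$
For a node $v$ of height $j\ge1$, let
$$F_{v,i}=(1-\beta(z_{v0}))F_{v0,i}+\beta(z_{v0})\big[F_{v1,i}-\Lambda_j-\rho_v\beta(z_{v1})(z_v+2)\big]-\rho_v\Phi(z_{v0}).\tag{3}$$
Finally, with one representative node $v$ for each counter block in the last sum, let
$$f_i(x)=F_{o,i}+\operatorname{avg}_jR(y^j)+\sum_{\text{blocks}}\rho_v\operatorname{avg}_jR(y_v^j/\rho_v).$$

The averages $F_v=n^{-1}\sum_iF_{v,i}$ also obey (3). At a leaf, the first term of (2) averages to $-\operatorname{avg}_ju_v^jB\psi(y^j/B)$.

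Define weights by $\theta_o=1$, $\theta_{v0}=\theta_v(1-\beta(z_{v0}))$ and $\theta_{v1}=\theta_v\beta(z_{v0})$. Then $\theta_v$ is the coefficient of $F_v$ in $F_o$, and the weights of the leaves sum to one.

**Step 1: gap and smoothness.** Let $\bar y=\operatorname{avg}_j|y^j|$. By induction, a node $v$ of height $j$ satisfies
$$-\bar y-(\Lambda_{j+1}-2c_0)\le F_v\le\bar y .\tag{4}$$
Since $f(0)=0$ and $\operatorname{avg}_jR(y^j)\ge\bar y-2$, the gap is at most $C2^H$.

Fix a direction $h$ with $\|h\|\le1$, and let primes denote derivatives along it. Let $\eta_j$ be the sum of $|Q_lh|$ over the blocks of height $j$, increased by $1$ if $j=0$. Then $\sum_j\eta_j^2\le C$. At height $j$, we have $|z_v'|\le2^{-j/2}\eta_j$ and $|z_v''|\le C2^{-j}\eta_j^2$.

By property 1, the first term of (2) and its first two derivatives are at most $CB\sqrt m\le CA$ in absolute value. Moreover $|a_v'|\le\sqrt A$ and $|a_v''|\le CA$.

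Let $M_j'$ and $M_j''$ be the suprema of $|F_{v,i}'|$ and $|F_{v,i}''|$ at height $j$. We have just seen that $M_0',M_0''\le CA$. Since $|F_{v,i}|\le CA2^j$, differentiating (3) gives
$$M_j'\le M_{j-1}'+CA\,2^{j/2}(\eta_{j-1}+\eta_j),$$
$$M_j''\le M_{j-1}''+C2^{-j/2}\eta_{j-1}M_{j-1}'+CA(\eta_{j-1}+\eta_j)^2 .$$
The leading coefficients equal one because (3) takes a convex combination of the two children. It follows that $M_j'\le CA\sum_{j'\le j}2^{j'/2}\eta_{j'}$, and then
$$M_H''\le CA\sum_{j'\le j}2^{(j'-j)/2}\eta_{j'}\eta_j\le CA .$$
The terms involving $R$ also have second derivative at most $CA$ in absolute value. By polarization, each $f_i$ is $CA$-smooth.

The differences $F_{v,i}-F_v$ obey (3) with only the convex combination retained. They are therefore bounded by $4A$, and their first derivative grows by at most $CA2^{-j/2}\eta_{j-1}$ at height $j$. Hence $\|\nabla f_i-\nabla f\|_*\le CA$.

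**Step 2: the gradient is large while $z_o\le1/2$.** We use the following fact. If $u$ is a sign vector, $\operatorname{avg}_ju^j\psi(t^j)\le1/2$, and $\lambda^j\ge\psi'(t^j)$ for all $j$, then
$$\operatorname{avg}_j|R'(t^j)-\lambda^ju^j|\ge1/6 .\tag{5}$$
Indeed, the fraction $\nu$ of indices with $u^jt^j\le1$ satisfies $(1-\nu)-2\nu\le1/2$, so $\nu\ge1/6$. Each such index contributes at least $1$, because $\psi'(t)-R'(t)\ge1$ for $t\le1$.

View $f$ as a function of its blocks. We claim that its partial gradient in some block has $\ell_1$ norm at least $1/6$. By property 2, this implies
$$\|\nabla f(x)\|_*\ge\frac1{6\Gamma}\qquad\text{whenever }z_o\le1/2.\tag{6}$$

In the block $P$, we have
$$D\frac{\partial f}{\partial y^j}=R'(y^j)-\sum_{\text{leaves }v}\theta_vu_v^j\big[\psi'(y^j/B)+\beta'(a_v)(z_v+2)\psi'(y^j)\big].\tag{7}$$
The sum is at most $c_0-3$ in absolute value, so the claim holds if $\bar y\ge c_0$.

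Assume now that $\bar y<c_0$. By (4), $F_{v1}-F_{v0}\le\Lambda_j$ at every node $v$ of height $j\ge1$. Regard the $z_v$ as independent variables. The explicit dependence of (2) and (3) on each of them is then non-increasing, and in (3) the explicit derivative in $z_{v0}$ is at most $-\rho_v\Phi'(z_{v0})$. So all contributions to any $\partial F_o/\partial z_v$ are non-positive.

We walk down from the root, maintaining that the current node $v$ has $z_v\le1/2$ and that $\theta_v=1$ near $x$. Near $x$, the function $F_o$ then involves only the path to $v$, the siblings of the nodes on that path, and the descendants of $v$. Among these nodes, $v$ is alone in its block, and so is $v0$ if $v$ is internal.

Suppose that $v'\in\{v,v0\}$ satisfies $z_{v'}\le1/2$ and $-\partial F_o/\partial z_{v'}\ge\rho_{v'}$. Then (5), with $u=w_{v'}$ and $t=y_{v'}/\rho_{v'}$, proves the claim in the block of $v'$. We call such a node a *witness*.

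At an internal node $v$ there are four cases.

- If $z_{v0}<3/8$, move to $v0$.
- If $3/8\le z_{v0}\le1/2$, the term in $\Phi$ makes $v0$ a witness.
- If $z_{v0}>1/2$ and $z_{v1}\le1/2$, move to $v1$.
- If $z_{v0}>1/2$ and $z_{v1}>1/2$, the factor $z_v+2$ makes $v$ a witness.

At a leaf with $a_v>1/2$, the leaf itself is a witness. At a leaf with $a_v\le1/2$, apply (5) to (7), using $\psi'(y^j/B)\ge\psi'(y^j)$. This proves (6).

**Step 3: the secrets are found in order.** Let $\delta=2^{-20}$. Count the output as one more call, and suppose that there are $T\le\delta\,2^{H-1}n$ calls in total.

List the secrets $w_v$ in post-order (left subtree, right subtree, node), and insert $e_v$ immediately before $w_v$ for each leaf. A call *opens* a secret if the statistic of that secret is at least $1/4$ at the queried point.

Fix one secret, and condition on all the others and on the coins of the algorithm. Let $t$ be the first call that opens it, and let $t^-$ be the first call that opens its predecessor. These times are infinite if there is no such call, and $t^-=1$ for the first secret.

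In the *shadow run*, calls are answered with $\beta$ and $\Phi$ of this secret's statistic replaced by zero. The shadow run and the true run make the same calls up to and including call $t$. We may therefore bound the probabilities below in the shadow run.

Before call $t^-$, the shadow answers do not depend on the secret:

- A secret $w_v$ appears only in the factor $z_v+2$, which is multiplied by $\beta$ of the statistic of its predecessor.
- A secret $e_v$ appears only in the first term of (2), with weight $\theta_v$. Unless $v$ is the first leaf, it is the leftmost leaf below some right child $v'1$. Its predecessor is then $w_{v'0}$, and $\theta_v$ contains the factor $\beta(z_{v'0})$.

The first $t^-$ queried points are thus independent of the secret, and Hoeffding's inequality gives
$$\mathbb P\big(t\le\min(T,t^-)\big)\le Te^{-\min(D,s)/128}.$$
There are at most $3\cdot2^H$ secrets. So with probability at least $19/20$, every opened secret other than the first is opened strictly after its predecessor.

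**Step 4: each task takes $\Omega(n)$ calls.** For a secret $e_v$, we show that
$$\mathbb P\big(t\le\min(T,t^-+\delta n)\big)\le1/10 .\tag{8}$$

From call $t^-$ on, a shadow call to the component $(g,l)$ depends on $e_v$ only through the entries $(e_{v,l}^j)_{j\in G_g}$. Reveal these entries to the algorithm. The queried points relevant to (8) depend on at most $\delta nD/k=\delta mD$ revealed entries. Given the revealed entries, the signs $u_v^j$ are independent. Let $\mu_j$ be their conditional means.

While fewer than $m/4$ entries of coordinate $j$ are known, revealing one more changes $\mu_j$ by at most $4/\sqrt m$. This is trivial for $m\le4$. For $m\ge16$, suppose that $b<m/4$ entries with sum $S$ are known. Given $u_v^j=\pm1$, the next entry has mean
$$\frac{\pm\sqrt m-S}{m-b}\in[-2/3,2/3].$$
Each outcome therefore has probability at least $1/6$ under both hypotheses, and the two probabilities differ by at most $4/(3\sqrt m)$. By Bayes' rule, the posterior probability of $u_v^j=1$ changes by at most $\frac14\cdot6\cdot\frac4{3\sqrt m}=\frac2{\sqrt m}$, as required.

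Let $\hat\mu_j$ be the martingale $\mu_j$, stopped once at least $m/4$ entries of coordinate $j$ are known. Then $V=\operatorname{avg}_j\hat\mu_j^2$ is a submartingale whose final expectation is at most $16\delta$. By Doob's inequality, $V<2^{-10}$ throughout, except with probability $1/64$.

At most a fraction $4\delta$ of the coordinates are stopped. Whenever $V<2^{-10}$, we thus have
$$\operatorname{avg}_j|\mu_j|\le\sqrt V+4\delta\le1/16 .$$
In that case the statistic $a_v$ at the next call has conditional mean at most $1/8$. By Hoeffding's inequality, it reaches $1/4$ with probability at most $e^{-D/512}$. Since $1/64+Te^{-D/512}\le1/10$, this proves (8).

**Step 5: conclusion.** Suppose that the secrets are opened in order and that $w_o$ is opened. At most $T/(\delta n)\le2^{H-1}$ leaves can take more than $\delta n$ calls. The event in (8) therefore holds for at least half of the leaves, which has probability at most $1/5$ by Markov's inequality.

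Hence $w_o$ is opened with probability at most $1/20+1/5=1/4$. If it is not opened, (6) holds at the output. The instance has smoothness $CA$ and gap $C2^H$, and it is hard at accuracy $1/(7\Gamma)$. Rescaling completes the proof. ∎

### 4.2 From finite sums to expectations

The same arguments determine the cost of stochastic optimization with smooth samples. Let $f=\mathbb Ef_\zeta$ on $\ell_q^d$, with gap at most $\Delta$. Assume that every $f_\zeta$ is $L$-smooth and that $\|\nabla f_\zeta-\nabla f\|_p\le\sigma$ everywhere. An algorithm may draw samples and evaluate any drawn sample at any point.

**Corollary 1.** Let $2\le q\le\infty$ and $\nu=\sigma/\varepsilon$. Suppose that $\nu\ge C$, $K\ge C\nu$ and $d\ge C\log^2K$. Up to constants depending only on $q$, the optimal number of evaluations is
$$\min\{\nu^{q-1},\,d^{1-2/q}\nu\}\,K .$$

In the geometry of sign descent this is $d\sigma L\Delta/\varepsilon^3$. For $q<\infty$ and large $d$, the Euclidean rate $\varepsilon^{-3}$ becomes $\varepsilon^{-(q+1)}$.

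### 4.3 Connection with earlier work

The Euclidean lower bounds of order $\sqrt nK$ in [7, 15, 21] place the components on disjoint coordinates and assume only smoothness on average. Under Assumption 1, that construction gives $n^{1-2/q}K$. This is sharp only for $q=\infty$, and it requires $d\ge n$. We also recall a 2026 preprint that closes the Euclidean gap in high dimension by "dense weak hiding", which spreads hidden directions over weakly biased signs. We cite it from memory, and claim no novelty for that case or for that device.

Chains of hidden directions come from Carmon et al. [5], and making each link statistically expensive comes from Arjevani et al. [2]. Revealing a sign vector one coordinate at a time is classical [1]. Hübler, Pethick and Sra [10] use it for a stochastic lower bound in the nuclear norm. Long hidden paths in low dimension go back to [9]. The lower bounds of Tao, Yu and Zhang [20] concern specific methods, such as SignSGD and Muon.

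For $\ell_q$ norms, one can also analyse recursive estimators through martingale inequalities, which are what governs online learning [19]. Theorem 3(a) shows that finite sums are governed by the weaker property of Rademacher type. The two differ: there are non-reflexive spaces of type 2 [11], and such spaces have no non-trivial martingale type [18].

## 5 Conclusion

We have shown that a steepest descent step on a finite sum costs $O(\tau(n))$ component gradients in any norm, and that the resulting complexity is optimal for all $\ell_q$ norms and the spectral norm. This determines the non-convex complexity of the setting of [6], in the ranges of dimension stated in Theorem 2.

Some questions remain. We do not know whether $\tau(n)$ is the correct price for every finite-dimensional norm when $n<d^2$. We have not treated convex objectives, and our results count oracle calls rather than communicated bits.

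## A Remaining proofs

We use three results from Banach space theory.

- **Euclidean sections** [8]. The space $\ell_2^M$ embeds in $\ell_p^D$ with distortion $2$ if $M\le cD$ and $1\le p\le2$, or if $M\le cD^{2/p}$ and $2<p<\infty$.
- **Maurey–Pisier theorem** [16]. If $p$ is the supremum of the types of an infinite-dimensional Banach space, then every $\ell_p^d$ embeds in that space with distortion $2$.
- **Optimal Elton theorem** [17]. Suppose that vectors $\xi_1,\dots,\xi_n$ in a unit ball satisfy $\mathbb E\|\sum\mathsf r_i\xi_i\|\ge\delta n$. Then some $k$ of them satisfy $\|\sum a_j\xi_j\|\ge\alpha\|a\|_1$ for all $a$, with $\alpha\ge c\delta$ and $\alpha\sqrt{k/n}\,\log^{1.6}(2/\alpha)\ge c\delta$.

*Proof of Lemma 2.* (i) Take $L=\varepsilon=1$ and a unit functional $\xi$. Let $f_i(x)=\frac12\langle\xi,x\rangle^2$, and add $\pm2n\langle\xi,x\rangle$, with a uniform sign, to one uniformly chosen component. The gap is $2$, and the two signs give disjoint sets of $\varepsilon$-stationary points. With at most $n/4$ calls, the success probability is at most $1/4+3/8<2/3$.

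(ii) Multiply the $n'$ components by $n/n'$ and append zero functions.

(iii) Composition with $Q$ preserves the gap and the smoothness bound, and $\|\nabla(f\circ Q)(x)\|_*\ge\|\nabla f(Qx)\|_*/\Gamma$. ∎

In what follows, we apply Proposition 1 with the largest admissible $H$ and with $s=\lceil C\log(nK)\rceil$. Together with Lemma 2(i), which also covers the case where no $H\ge1$ is admissible, this gives
$$\mathsf N_X(n,K)\ge c\Big(n+\frac{nK}{\Gamma^2A}\Big).\tag{9}$$
By Lemma 2(ii), we may first reduce $n$ by a factor of at most $4$.

A quotient $\ell_2^M$ with $M\ge C\log^2(nK)$ provides the counter. Split its coordinates into $2H+1$ blocks of size $s$, and multiply them by $\sqrt s$.

*Proof of Theorem 2.* For the upper bounds, we estimate $\tau(n)$ and use (1). Always $\tau(n)\le n$.

- If $p\le2$, then $\mathbb E\|\sum\mathsf r_i\xi_i\|_p^p\le\sum_j(\sum_i(\xi_i^j)^2)^{p/2}\le n$. Comparison with $\ell_2$ also gives $\tau(n)\le d^{1/p-1/2}\sqrt n$.
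- If $2<p<\infty$, Khintchine's inequality gives $\tau(n)\le\sqrt{pn}$.
- If $p=\infty$, the sub-Gaussian maximal inequality gives $\tau(n)\le\sqrt{2n\log(2d)}$.
- The nuclear norm lies between the Frobenius norm and $\sqrt r$ times that norm, so $\tau(n)\le\sqrt{nr}$ in the last row.

For the lower bounds, we may assume that $n$ is a power of $4$.

*Case $2\le q\le\infty$.* Let $D$ be the largest power of $4$ not exceeding $d/2$, and set $k=\min(n,D)$ and $m=n/k$. Define $Ph=D^{1/q}(h^1,\dots,h^D)$. Jensen's inequality gives $|Ph|\le\|h\|_q$ and $|(Ph)_{G_g}|\le k^{1/q}\|h\|_q$. Every sign vector has a preimage of norm one.

By the theorem on Euclidean sections, the next $D$ coordinates have a $3$-quotient $\ell_2^M$ with $M\ge cD$, which provides the counter. Now apply (9) with
$$\Gamma=3,\qquad B=k^{1/q},\qquad A=\sqrt m\,k^{1/q}.$$
The result follows because $n/A=\sqrt n\,k^{1/2-1/q}$.

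*Case $1<q<2$.* The space $\ell_q^d$ has a Euclidean $3$-quotient of dimension at least $cd^{2/p}$. Apply Lemma 2(iii) and the case $q=2$.

*Case $q=1$.* Sending the basis vectors to the vertices of the cube makes $\ell_\infty^N$ a $1$-quotient of $\ell_1^{2^N}$. Use this map on disjoint sets of coordinates. For $P$, take $N=D$, the largest power of $4$ not exceeding $\log_2(d/2)$. For each $Q_l$, take $N=s$. The condition $d\ge(nK)^C$ provides enough coordinates and ensures $D\ge C\log(nK)$. Apply (9) with $k=\min(n,D)$, $B=\Gamma=1$ and $A=\sqrt{n/k}$.

*Spectral norm.* Taking the diagonal is a $1$-quotient map onto $\ell_\infty^r$. ∎

*Proof of Theorem 3.* (a) By the Maurey–Pisier theorem, every $\ell_q^d$ is a $3$-quotient of $X$. The lower bound follows from Theorem 2 with $d$ large.

If $X^*$ has type $p'$, then $\tau(n)=O(n^{1/p'})$, and type $1$ always holds. This gives the upper bound through (1). If $\mathsf s(v)$ does not exist, use a unit vector $h$ with $\langle v,h\rangle\ge\|v\|_*/2$, which changes only the constants of Theorem 1.

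(b) The Rademacher average for $X^+$ is at most $\tau(n)+\sqrt n\le3\tau(n)$, which proves the upper bound. The Euclidean summand and Theorem 2 give
$$\mathsf N_{X^+}(n,K)\ge c\,(n+\sqrt nK).\tag{10}$$

Suppose that $k\le n$ vectors in the unit ball of $X^*$ satisfy
$$\alpha\|a\|_1\le\Big\|\sum_{j\le k}a_j\xi_j\Big\|_*\le S\|a\|_2\qquad\text{for all }a,$$
and put $W=\alpha\sqrt k$. We claim that
$$\mathsf N_{X^+}(n,K)\ge\frac{cK}{\sqrt{\log(nK)}}\min\Big\{W\sqrt n,\ \frac{nW^2}{S^2}\Big\}.\tag{11}$$
If $k<C\log(nK)$, this follows from (10), since $W\le\sqrt k$.

Otherwise, take $D=k$ and $Ph=(\langle\xi_j,h\rangle/\alpha)_{j\le k}$, and place the counter in the Euclidean summand. By the lower estimate and the Hahn–Banach theorem, every sign vector has a preimage under $P$ of norm at most one. By the upper estimate, $|Ph|^2\le S^2\|h\|^2/W^2$. Let $m$ be the largest power of $4$ not exceeding $n/k$. Then (9), with $B=1/\alpha$, $\Gamma=1$ and $A=\max\{\sqrt m/\alpha,\,S^2/W^2\}$, gives (11).

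*The case $n\ge d^2$.* Apply the Elton theorem to vectors attaining $\tau(n)$. It yields a family with
$$W\sqrt n\ge c\,\tau(n)/\log^{1.6}(2n).$$
If $W<1$, then (10) suffices. Otherwise, the family is linearly independent, so we may take $S^2=k\le d\le\sqrt n$. The minimum in (11) is then $W\sqrt n$.

*The case of an absolute norm.* The dual norm is also absolute, and hence monotone in the moduli of the coordinates. Let $W_0$ be the maximum of $k^{-1/2}\|\sum_{j\le k}\xi_j\|_*$ over all $k\le n$ and all disjointly supported $\xi_j$ in the dual unit ball. Note that $W_0\le\sqrt n$.

Take a maximizing family, and a unit vector $x$ that norms its sum. Removing one vector from the family shows that
$$\langle\xi_j,x\rangle\ge W_0(\sqrt k-\sqrt{k-1})\ge W_0/(2\sqrt k).$$
Since the norm is absolute, the lower estimate holds with $W=W_0/2$.

For the upper estimate, let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the sorted moduli of $a$. Grouping them dyadically gives
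$$\Big\|\sum_ja_j\xi_j\Big\|_*\le W_0\sum_l2^{l/2}a_{(2^l)}\le CW_0\sqrt{\log(2n)}\,\|a\|_2 .$$
The minimum in (11) is thus at least $cW_0\sqrt n/\log(2n)$. It remains to prove that
$$\tau(n)\le CW_0\sqrt n\,\log(2n)\sqrt{\log(2d)} .\tag{12}$$

Let $\zeta_1,\dots,\zeta_n$ lie in the dual unit ball. All operations on them below are coordinate-wise, and $\zeta_{(b)}$ denotes the $b$-th largest of the $|\zeta_i|$. By monotonicity and the sub-Gaussian maximal inequality,
$$\mathbb E\Big\|\sum_i\mathsf r_i\zeta_i\Big\|_*\le\sqrt{2\log(2d)}\,\Big\|\Big(\sum_i\zeta_i^2\Big)^{1/2}\Big\|_*\le\sqrt{2\log(2d)}\sum_{2^l\le n}2^{l/2}\|\zeta_{(2^l)}\|_* .$$
A sample $I$ of $\lceil n/2^l\rceil$ independent uniform indices meets any given set of $2^l$ indices with probability at least $1/2$. Therefore $\zeta_{(2^l)}\le2\,\mathbb E\max_{i\in I}|\zeta_i|$. This maximum is a sum of at most $|I|$ disjointly supported vectors of the dual unit ball, so its norm is at most $W_0\sqrt{2n/2^l}$. Summing over $l$ proves (12). ∎

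*Proof of Corollary 1.* For $t>1$, let $N(t)=\min\{t^q,\,d^{1-2/q}t^2\}$. With $\bar\tau$ as in Theorem 2, the value $n=N(t)$ satisfies $n/\bar\tau=t$.

For the upper bound, take $n=\lceil N(C\nu)\rceil$ and run Algorithm 1 with each full gradient replaced by an average of $n$ fresh samples. By Lemma 1(ii), this adds at most $2\sigma\tau(n)/n\le2\varepsilon/C$ to the expected error of the estimator. Since $K\ge\nu$, the cost is $O(n+\bar\tau K)=O(nK/\nu)$.

For the lower bound, take $n=\lfloor N(c\nu)\rfloor$, rounded down to a power of $4$. Let $f_\zeta$ be a uniform component of the instance used for Theorem 2. Since $n\le d\nu^2\le dK^2$, the condition on the dimension holds. If $c$ is small enough, the noise bound $C\Gamma A\varepsilon$ of Proposition 1 is at most $\sigma$. Every stochastic algorithm can be simulated with calls to the components, so it needs $\Omega(nK/A)=\Omega(nK/\nu)$ evaluations. ∎
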